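# Preventing Model Collapse: The Sharp Human Data Threshold for Stochastic Training in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are increasingly retrained on corpora that contain their own output. Sampling at a temperature $T<1$ can drive this loop to collapse, and it is an open problem to find the minimum ratio of human to synthetic data that prevents it. Existing bounds concern a differential equation that approximates the training process.

We solve the problem for the stochastic process itself, with exact training, as the number $n$ of outcomes grows. For every diffuse human distribution there is an explicit critical ratio, which we find up to a factor $1+o(1)$. Below it, the model ends up generating a single outcome almost all the time. Above it, the probability of every outcome is preserved within a constant factor. The threshold contains a term, caused by sampling noise, that the differential equation misses. For uniform human data and a small initial corpus it equals $\big(\tfrac{\sin \pi T}{\pi}\log n\big)^{1/T}$, whereas local stability suggests a constant and global stability requires a power of $n$. A finite-horizon version of this law holds for all human distributions with sufficiently small atoms.

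## I. Introduction

Text written by language models now enters the corpora on which their successors are trained. Repeating this cycle can destroy the diversity of the output, a failure known as model collapse [1]. Keeping or adding human data counteracts it [2], [3]. When models are sampled without bias, even a vanishing share of fresh data can suffice [4], [5].

In practice, however, models are often sampled at a temperature below one. Marchi, Soatto, Chaudhari, and Tabuada [6] described the resulting loop as a stochastic process on the probability simplex, and showed that it degenerates without external data. Gharesifard and Tabuada [7] added $\mu$ human samples per synthetic sample and proved that a large $\mu$ stabilizes the limiting differential equation. Marchi, Silvestre, Gharesifard, and Tabuada [8] argued that in high dimension such guarantees must be measured in the Fisher-Rao metric. Their sufficient ratio grows at least quadratically with the dimension, and they point out that the exact minimum is unknown.

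How much human data does the process actually need? The differential equation cannot settle this. In high dimension it has healthy and collapsed solutions for a wide range of $\mu$, and the choice between them is made while most outcomes are still unseen. During that phase the equation is not a valid approximation.

We analyze this phase directly and connect it to the long-time behavior. The critical ratio turns out to be the larger of two explicit numbers. The first is the ratio needed for a healthy equilibrium to exist. The second is the ratio needed to stop a few randomly duplicated outcomes from taking over before that equilibrium is reached.

The closest mathematical work concerns nonlinear urns. Gottfried and Grosskinsky [9] study a wealth model with the same vector field. In fixed dimension they obtain convergence, a single winner for small inflow, and a deterministic limit for large inflow. We use their Lyapunov function. Eventual monopoly in models with an unending supply of new types is studied in [10], [11]. The idea that condensation is triggered by the fastest of many explosive birth processes appears in the physics literature [12], as do long transients before condensation [13]. The product in Lemma 2 comes from this circle of ideas. To our knowledge, the sharp thresholds proved here are new.

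## II. Notation and Preliminaries

### A. Notation

Let $\Delta^n$ be the set of probability vectors in $\mathbb R^n$. As in [8], the Fisher-Rao distance is
$$d_{\rm FR}(\theta,\vartheta)=\arccos\sum_i\sqrt{\theta_i\vartheta_i}\in[0,\pi/2].$$
We fix $T\in(0,1)$ and $\epsilon\in(0,1)$, and put
$$a=1/T,\qquad \kappa=\pi/\sin(\pi T).$$
The other parameters of the process may depend on $n$. The symbols $o$, $O$ and $\asymp$ (equality up to constant factors) refer to $n\to\infty$. They are deterministic and uniform over outcomes and training rounds. "With high probability" (w.h.p.) means with probability tending to one. In the proofs, $n$ is taken large without further mention.

### B. Generative Models

A model is a vector $\theta\in\Delta^n$. When queried, it returns outcome $i$ with probability
$$\tau_i(\theta)=\theta_i^a/\|\theta\|_a^a .$$
The human distribution, called $\theta_0$ in [8], is $h\in\Delta^n$, ordered so that $h_1\ge\dots\ge h_n>0$. Its Rényi entropy of order $a$ is
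$$H=-\tfrac1{a-1}\log\sum_i h_i^a\ \ge\ \log(1/h_1).$$
A model that has learned $h$ perfectly generates $\tau(h)$.

### C. Iterative Training

The initial dataset consists of $\ell_0$ independent samples from $h$. At round $k$ the dataset has $\ell_k$ elements, of which $C_i(k)$ equal $i$. Training is exact maximum likelihood, so the model and its output distribution are
$$\Theta(k)=\frac{C(k)}{\ell_k},\qquad q_i(k)=\tau_i(\Theta(k))=\frac{C_i(k)^a}{Z_k},\qquad Z_k=\sum_iC_i(k)^a .$$
We then add $\alpha_k$ samples from $q(k)$ and $\beta_k=\mu\alpha_k$ samples from $h$, independently given the past. Both $\alpha_k$ and $\beta_k$ are deterministic positive integers. This is the process of [8] with zero training error.

Write $C=X+Y$, where $X$ counts human samples and $Y$ synthetic ones. Let $x_k$ and $m_k$ be their respective totals. Put $C_*=\max_iC_i$ and $s=1/(1+\mu)$. Up to a change of time, the unperturbed equation of [7], [8] is
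$$\dot\theta=G(\theta):=(1-s)h+s\,\tau(\theta)-\theta. \tag{1}$$

For each $n$, the limits $\Theta(\infty)$ and $q(\infty)$ exist almost surely (Lemma 7). We measure collapse on $q(\infty)$, which is what a user observes. The vector $\Theta(\infty)\ge(1-s)h$ is close to $h$ whenever $\mu$ is large, even if the model generates almost nothing but one outcome.

## III. Main Result

We assume that each round enlarges the dataset by a small fraction, and that a perfectly trained model has no dominant output.

**Assumption 1.** The ratio $\mu$ is bounded away from zero, and $g:=\sup_k(\ell_{k+1}/\ell_k-1)\to0$. For each $n$ the sequence $(\alpha_k)$ is bounded, with a bound that may depend on $n$.

**Assumption 2.** We have $\tau_1(h)\to0$ and $(\log\ell_0)/H\to b\in[0,\infty]$, with $b\ne1$.

Since $h_1\le\tau_1(h)$, Assumption 2 implies $H\to\infty$.

**Definition 1.** Let $p_i=h_i/h_1$, and let $\rho_i$ be the unique solution in $(0,1]$ of
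$$\rho_i=(1-T)p_i+T\rho_i^a. \tag{2}$$
The *drift ratio* and the *noise ratio* are
$$\mu_{\rm D}=\frac{a-1}{h_1\sum_i\rho_i^a},\qquad \mu_{\rm N}(U,b)=\psi(b)\Big(\frac{\sin\pi T}{\pi}\,U\Big)^{1/T},$$
where
$$\psi(b)=\begin{cases}1,& b\le1-T,\\ \frac{1-b}{T}\big(\frac{b}{1-T}\big)^{a-1},&1-T<b<1,\\ 0,&b>1.\end{cases}$$

The map $\rho\mapsto\rho-T\rho^a$ is increasing on $[0,1]$, and $(1-T)p_i\le\rho_i\le p_i$. Hence
$$\mu_{\rm D}\asymp\tau_1(h)/h_1=(h_1e^H)^{a-1}. \tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set*
$$\mu^*=\max\{\mu_{\rm D},\ \mu_{\rm N}(H,b)\}.$$

1. *If $\mu\le(1-\epsilon)\mu^*$, then, in probability,*
$$\max_iq_i(\infty)\to1\qquad\text{and}\qquad d_{\rm FR}(q(\infty),\tau(h))\to\pi/2 .$$
2. *If $\mu\ge(1+\epsilon)\mu^*$, then w.h.p. $\Theta(\infty)$ equals a deterministic equilibrium $\theta_e$ of (1), which satisfies*
$$(1-T)^a\le\frac{\tau_i(\theta_e)}{\tau_i(h)}\le(1-T)^{-a}\ \text{ for all } i,\qquad d_{\rm FR}(\tau(\theta_e),\tau(h))\le\frac{\mu_{\rm D}}{4(1-T)\mu}. \tag{4}$$

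By (3), the noise ratio determines $\mu^*$ only when $h$ is fairly flat. On horizons where human samples rarely repeat, however, it is the threshold regardless of the shape of $h$. To state this, let $\hat q(k)=\tau(X(k)/x_k)$. This is the output of a model trained after removing every synthetic sample.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $U\to\infty$, $h_1\le U^{-2a}e^{-U}$ and $(\log\ell_0)/U\to b<1$. Put*
$$D=\max_{k:\ \ell_k\le e^U}d_{\rm FR}(q(k),\hat q(k)).$$

1. *If $\mu\le(1-\epsilon)\mu_{\rm N}(U,b)$, then $D\to\pi/2$ and $\max_iq_i(\infty)\to1$ in probability.*
2. *If $\mu\ge(1+\epsilon)\mu_{\rm N}(U,b)$, then $D\to0$ in probability.*

In this regime, with a small initial corpus, a large ratio $\mu$ therefore protects the model until the dataset has size
$$\exp\Big((1+o(1))\frac{\pi}{\sin\pi T}\,\mu^T\Big),$$
and no longer. We now compare these results with what can be deduced from (1).

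**Proposition 1.** *Let $h$ be uniform.*

1. *The hypothesis of [8, Theorem 1] requires $\mu\ge2n^2/T$.*
2. *If $1+\mu\le\frac12(n-1)^{1-T}$, then (1) has a solution with $\tau_1(\theta(t))\ge\frac12$ for all $t$.*
3. *If $\mu>a-1$, then $h$ is a locally exponentially stable equilibrium of (1).*
4. *If $b\le1-T$, then $\mu^*=\big(\frac{\sin\pi T}{\pi}\log n\big)^{1/T}$ for large $n$.*

*Proof.* In the notation of [8], $\delta=1/n$ and $\eta_{\rm FR}\ge n/T$. The hypothesis there implies $\mu\ge2\eta_{\rm FR}/\delta$, which gives the first claim.

For the second, the segment $\theta_2=\dots=\theta_n$ is invariant. On it, $\theta_1\ge s/2$ implies $\sum_{i\ge2}\theta_i^a\le(n-1)^{1-a}\le\theta_1^a$, so $\tau_1(\theta)\ge1/2$. Thus $G_1>0$ at $\theta_1=s/2$, and the inequality $\theta_1\ge s/2$ persists.

The linearization at $h$ is $(as-1)I$ on the tangent space, which gives the third claim. Finally, $\rho_i=1$, $\mu_{\rm D}=a-1$ and $H=\log n$. ∎

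Thus every guarantee that covers all solutions of (1) overestimates the required ratio by a power of $n$. Local stability underestimates it by an unbounded factor.

## IV. Proof of the Main Result

We first classify the possible limits (Lemma 1). Above the threshold, we control the early counts and then build a barrier that holds forever (Lemmas 2 and 3). Below the noise ratio, we show that some count becomes large, keeps growing, and causes irreversible concentration (Lemmas 4–6).

We call $t_k=\log\ell_k$ the *log-time*. Since $\alpha_k=s(\ell_{k+1}-\ell_k)$,
$$s(t_{k+1}-t_k)\le\alpha_k/\ell_k\le(1+g)s(t_{k+1}-t_k). \tag{5}$$
Also $t_{k+1}-t_k\le g$, $Z_k\ge\ell_k$, $m_k\le s\ell_k$ and $\mu m_k\le x_k\asymp\ell_k$. The mean value theorem gives
$$Z_k\le\|X(k)\|_a^a+as\,\ell_kC_*(k)^{a-1}. \tag{6}$$
The constant $\kappa$ enters through Euler's integrals: for $w>0$,
$$\int_0^\infty\log(1+wc^{-a})\,dc=\kappa w^T,\qquad\int_0^\infty\frac{w\,dc}{w+c^a}=T\kappa w^T. \tag{7}$$

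We work with a parameter $U\to\infty$, which equals $H$ in Theorem 1. Put
$$M=\lceil U\log U\rceil,\qquad\eta=(\log U)^{-1/2},\qquad E_k=(U+4t_k)/\eta .$$
Note that $E_k=o(M)$ when $t_k=O(U)$. Let $\Gamma_i(j,k)=\sum_{r=j}^{k-1}\alpha_rq_i(r)$. By Lemma 8, w.h.p. the following hold for all $i$ and all $j\le k$:
$$\begin{aligned}|X_i(k)-x_kh_i|&\le\eta\,x_kh_i+E_k,\\ |Y_i(k)-Y_i(j)-\Gamma_i(j,k)|&\le\eta\,\Gamma_i(j,k)+E_k.\end{aligned} \tag{8}$$

In Lemmas 2 and 4–6 we assume $t_0/U\to b<1$. We write $\mu_{\rm N}=\mu_{\rm N}(U,b)\asymp U^a$ and
$$u=\max\{b,1-T\},\qquad\nu=\frac{Tu}{(1-T)(1-u)}\ge1 .$$
Direct substitution gives
$$\kappa(\nu\mu_{\rm N})^T=\frac{uU}{1-T},\qquad\nu+(1-\nu)b=\frac{u}{1-T}. \tag{9}$$

For an equilibrium $\theta$ of (1), let $\sigma_i=s\tau_i(\theta)/\theta_i$ be the synthetic share of outcome $i$. Call $\theta$ *regular* if all $\sigma_i\le T$. Call it *admissible* if at most one index has $\sigma_i>T$, and $\sigma_i(1-\tau_i(\theta))\le T$ for all $i$. By Lemma 7, $\Theta(\infty)$ is almost surely admissible, and there is at most one regular equilibrium, denoted $\theta_e$.

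**Lemma 1.** *(i) A regular equilibrium satisfies (4).*

*(ii) Suppose that $(1+\mu)\|h\|_a\to0$ and that $\theta$ is admissible. If $\mu\le(1-\epsilon)\mu_{\rm D}$, or if $\max_i\theta_i\ge2h_1/(1-T)$, then $\max_i\tau_i(\theta)\ge1-o(1)$.*

*Proof.* The equation $G(\theta)=0$ gives
$$\theta_i=\frac{(1-s)h_i}{1-\sigma_i},\qquad\tau_i(\theta)=\frac{\mu h_i\sigma_i}{1-\sigma_i},\qquad\sigma_i=\sigma_1\Big(\frac{\theta_i}{\theta_1}\Big)^{a-1}. \tag{10}$$
Let $\varphi(\sigma)=\sigma(1-\sigma)^{a-1}$, which increases on $[0,T]$ and is maximal at $T$. By (10), $\varphi(\sigma_i)=p_i^{a-1}\varphi(\sigma_1)$.

(i) It follows that $\sigma_i\le\sigma_1\le T$, so $r_i=\theta_i/\theta_1\le p_i$. By (10),
$$r_i=(1-\sigma_1)p_i+\sigma_1r_i^a\ge(1-T)p_i+Tr_i^a .$$
Hence $r_i\ge\rho_i$ and $\tau_1(\theta)\le1/\sum_i\rho_i^a$. By (10) again, $\sigma_1/(1-\sigma_1)\le\mu_{\rm D}/((a-1)\mu)$.

Now $\tau_i(\theta)$ is proportional to $\tau_i(h)e^{f_i}$, where $f_i=-a\log(1-\sigma_i)$. Since $1\le e^{f_i}\le(1-T)^{-a}$, the first part of (4) holds. Moreover,
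$$0\le f_i\le\frac{a\sigma_1}{1-\sigma_1}\le\frac{\mu_{\rm D}}{(1-T)\mu}.$$
Consider the probability vectors proportional to $\tau(h)e^{zf}$, for $0\le z\le1$. Their square roots move on the unit sphere with speed $\frac12\sqrt{\operatorname{Var}f}\le\frac14\max_if_i$. This gives the second part.

(ii) By (2), $\bar\sigma_i=T\rho_i^{a-1}\le T$ satisfies $\varphi(\bar\sigma_i)=p_i^{a-1}\varphi(T)$. So $\sigma_i\le T$ implies $\sigma_i\le\bar\sigma_i$, and then (2) and (10) give $\tau_i(\theta)\le\mu h_1\rho_i^a/(a-1)$. Therefore
$$\sum_{i:\ \sigma_i\le T}\tau_i(\theta)\le\mu/\mu_{\rm D}.$$
Under the first hypothesis there is thus an index $j$ with $\sigma_j>T$. It is unique, so $\tau_j(\theta)\ge\epsilon$. Under the second, (10) gives an index with $\sigma_j\ge(1+T)/2$, and admissibility gives $\tau_j(\theta)\ge(1-T)/(1+T)$.

In both cases $\theta_j\ge cs$ for a constant $c>0$, while $\theta_i\le h_i/(1-T)$ for $i\ne j$. Hence $1-\tau_j(\theta)=O\big((\|h\|_a/s)^a\big)=o(1)$. ∎

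We next show that above the noise ratio no outcome runs away early.

**Lemma 2.** *If $\mu\ge(1+\epsilon)\mu_{\rm N}$, then w.h.p. $C_*(k)<M$ for all $k$ with $\ell_k\le\min\{e^U,U^{-2a}/h_1\}$.*

*Proof.* Put $w=(1+\epsilon/2)\nu\mu_{\rm N}$. Define $\phi(0)=0$ and
$$\phi(c)=\prod_{j=1}^{c-1}(1+wj^{-a})\quad(c\ge1),\qquad\Phi_k=\sum_i\phi(C_i(k)).$$
For $c\ge1$ we have $\phi(c+y)\le\phi(c)(1+wc^{-a})^y$. For an outcome already in the dataset, the binomial generating function therefore gives
$$\mathbb E[\phi(C_i(k+1))\mid C(k)]\le\phi(C_i(k))\exp(w\alpha_k/Z_k+w\beta_kh_1).$$
An absent outcome can receive only human samples. Since $\phi(y)\le y(1+w)^{y-1}$, its expected contribution is at most $\beta_kh_ie^{w\beta_kh_1}$. In the same way, $\mathbb E\Phi_0\le\ell_0e^{w\ell_0h_1}$.

By (5), $w\alpha_k/Z_k\le\nu(t_{k+1}-t_k)$, so
$$\frac{\mathbb E\Phi_{k+1}}{\ell_{k+1}^\nu}\le e^{w\beta_kh_1}\Big(\frac{\mathbb E\Phi_k}{\ell_k^\nu}+\frac{\beta_k}{\ell_{k+1}^\nu}\Big).$$
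Let $k$ be the last round in the stated range, if there is one. Then $wx_kh_1=o(1)$ and $\sum_{r<k}\beta_r/\ell_{r+1}\le U$. Using $\nu\ge1$ and (9),
$$\mathbb E\Phi_k\le2e^{\nu U}\ell_0^{1-\nu}(1+U)=\exp\Big(\frac{uU}{1-T}+o(U)\Big).$$
On the other hand, $wM^{1-a}=o(U)$, so (7) and (9) give
$$\log\phi(M)\ge\int_1^M\log(1+wc^{-a})\,dc=(1+\epsilon/2)^T\frac{uU}{1-T}-o(U).$$
By Markov's inequality, $C_*(k)<M$ w.h.p. Counts never decrease, so the same holds at earlier rounds. ∎

Once the most likely human outcome has been seen often, it serves as a reference for all the others.

**Lemma 3.** *Let $U=H$ and $\mu\ge(1+\epsilon)\mu_{\rm D}$. Let $j$ be the first round with $\ell_jh_1\ge M\log U$. If $\max_iY_i(j)\le2M$ w.h.p., then $\Theta(\infty)$ is regular w.h.p.*

*Proof.* Put $D_k=x_kh_1$. The quotient $E_k/\ell_k$ decreases in $k$ and $\log(1/h_1)\le U$, so $E_k+M=o(D_k)$ for $k\ge j$. Thus (8) gives
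$$X_i(k)=p_iD_k+o(D_k),\qquad Y_i(k)=(1+o(1))\Gamma_i(j,k)+o(D_k). \tag{11}$$

Define $\bar\sigma<T$ by $\bar\sigma/(1-\bar\sigma)=1/((a-1)(1+\epsilon/2))$. Let $\delta>0$ be small in terms of $T$ and $\epsilon$, and let $S=\{i:p_i<\sqrt\delta\}$. By (3), $\tau_1(h)/h_1=O(\mu)=o(\ell_0)$. So by Lemma 9(ii), w.h.p., for all $k$,
$$\sum_{i\in S}X_i(k)^a\ge D_k^a\Big(\sum_{i\in S}p_i^a-\delta\sum_ip_i^a\Big). \tag{12}$$
On these events we prove by induction that, for all $k\ge j$ and all $i$,
$$\sigma(k):=\frac{Y_1(k)}{C_1(k)}\le\bar\sigma,\qquad\rho_i-\delta\le\frac{C_i(k)}{C_1(k)}\le1+\delta. \tag{13}$$

We first check that (13) at a given round implies, at that round,
$$q_1\le(1+\epsilon/4)\Big/\sum_i\rho_i^a. \tag{14}$$
For $i\notin S$ we have $\rho_i\ge(1-T)\sqrt\delta$, so $C_i/C_1\ge\rho_i(1-\sqrt\delta/(1-T))$. For $i\in S$, (2) gives $(1-T)p_i\ge\rho_i(1-\delta^{(a-1)/2})$. Also $C_1\le X_1/(1-\bar\sigma)\le D_k/(1-T)$. Hence (12) yields
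$$\sum_{i\in S}(C_i/C_1)^a\ge(1-\delta^{(a-1)/2})^a\sum_{i\in S}\rho_i^a-\delta\sum_i\rho_i^a .$$
Since $1/q_1=\sum_i(C_i/C_1)^a$, (14) follows for small $\delta$.

Now suppose (13) holds at rounds $j,\dots,k-1$, which is vacuous for $k=j$. By (14) and $m_k\le x_k/\mu$,
$$\Gamma_1(j,k)\le\frac{1+\epsilon/4}{(a-1)(1+\epsilon)}\,D_k .$$
Since $(1+\epsilon/4)(1+\epsilon/2)<1+\epsilon$, (11) gives $\sigma(k)\le\bar\sigma$.

Because $q_i/q_1=(C_i/C_1)^a$, we also have
$$(\rho_i^a-a\delta)\Gamma_1(j,k)\le\Gamma_i(j,k)\le(1+\delta)^a\Gamma_1(j,k).$$
Writing $\sigma=\sigma(k)$ and using (11),
$$(1-\sigma)p_i+\sigma(\rho_i^a-a\delta)-o(1)\le\frac{C_i(k)}{C_1(k)}\le1-\sigma+\sigma(1+\delta)^a+o(1).$$
Since $\sigma\le T$ and $\rho_i^a\le p_i$, (2) shows that the left side is at least $\rho_i-a\bar\sigma\delta-o(1)$. The right side is at most $1+a\bar\sigma\delta+O(\delta^2)+o(1)$. As $a\bar\sigma<1$, the induction closes.

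Finally let $k\to\infty$. The strong law gives $X_1(k)/\ell_k\to(1-s)h_1$, so $\sigma(k)\to\sigma_1$. By (10) and (13), every $\sigma_i\le\bar\sigma(1+\delta)^{a-1}<T$. ∎

We turn to collapse. The next lemma matches the constant in Lemma 2.

**Lemma 4.** *Suppose that $h_1\le e^{-U+o(U)}$ and $\mu\le(1-\epsilon)\mu_{\rm N}$. There is a constant $\delta>0$ such that w.h.p. $C_*(k)\ge M$ at some round with $t_k\le(1-2\delta)U$.*

*Proof.* Put
$$\mu'=(1-\epsilon/2)\mu_{\rm N},\quad w=\nu\mu',\quad\chi=(1-\epsilon/2)^T,\quad\delta=(1-\chi)(1-u)/3 .$$
By (5), (6) and Lemma 9(i), w.h.p., whenever $t_k\le(1-\delta)U$,
$$\frac{\alpha_k}{Z_k}\ge\frac{t_{k+1}-t_k}{(1+2/U)(1+\mu)+aC_*(k)^{a-1}}. \tag{15}$$
Since $M^{a-1}=o(U^a)$, the denominator is at most $\mu'$ while $C_*(k)<M$.

*A growth schedule.* Let $k_0$ be the first round with $t_{k_0}\ge uU$, so that $t_{k_0}=uU+o(U)$. Put $d=\lceil\sqrt U\rceil$ and $c_j=1+jd$. For each $j\ge0$ with $c_j<M$, stage $j$ consists of the rounds $k_j\le k<k_{j+1}$, where $k_{j+1}$ is the first round with
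$$t_{k_{j+1}}-t_{k_j}\ge\frac d\nu\cdot\frac{w}{w+c_j^a}.$$
There are $O(\sqrt U\log U)$ stages. Comparing the sum with the integral in (7), and using (9), their total duration is at most
$$T\kappa w^T/\nu+o(U)=\chi(1-u)U+o(U).$$
So they end before log-time $(1-2\delta)U$.

*A coupling.* We may assume $C_*(k_0)<M$. The dataset then contains at least $J=\lfloor e^{uU}/M^a\rfloor$ distinct outcomes, and we tag $J$ of them. For a round $k$ in stage $j$, define the deterministic number
$$\omega_k=\frac{c_j^a(t_{k+1}-t_k)}{\mu'\alpha_k}\le\frac{M^a(1+\mu)}{\mu'\ell_k}\le\frac1J .$$
Generate each synthetic sample from its own uniform variable on $[0,1)$. Give tag $r$ a *credit* when this variable lies in $[(r-1)\omega_k,r\omega_k)$. Whenever the tagged outcome has probability at least $\omega_k$ under $q(k)$, assign that interval to it. Distribute the rest of $[0,1)$ so that the sample has law $q(k)$.

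Call a tag *successful* if it earns at least $d$ credits in every stage. Suppose that (15) holds and that $C_*$ is still below $M$ after the last stage. A tagged outcome with count at least $c_j$ then has probability at least $c_j^a/Z_k\ge\omega_k$ throughout stage $j$, so each of its credits is an actual copy. By induction on $j$, a successful tag finishes with count at least $M$, a contradiction. It therefore suffices to show that some tag is successful w.h.p.

*The probability of success.* The credits of one tag in stage $j$ form a sum of independent Bernoulli variables. Their parameters are at most $1/J$ and add up to at least
$$\lambda_j=\frac{d\,c_j^a}{w+c_j^a}.$$
Lower the parameters until their sum equals $\lambda_j$, which can only reduce the chance of at least $d$ credits. Since $J$ is exponentially large in $U$, the probability of exactly $d$ credits is then at least
$$e^{-\lambda_j(1+1/J)}\frac{(\lambda_j-d/J)^d}{d!}\ge\frac{e^{-\lambda_j}\lambda_j^d}{2\,d!}\ge\frac{e^{-dI(c_j)}}{2e\sqrt d},$$
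where
$$I(c)=\log(1+wc^{-a})-\frac{w}{w+c^a}.$$
The function $I$ is positive and decreasing. By (7) and (9),
$$\sum_jd\,I(c_j)\le d\,I(1)+(1-T)\kappa w^T=\chi uU+o(U).$$
The stages are independent, so each tag succeeds with probability $P\ge e^{-\chi uU-o(U)}$.

Each sample credits at most one tag, so the credit indicators are negatively associated [14]. In particular, decreasing events that depend on disjoint sets of indicators have joint probability at most the product of their probabilities. All tags therefore fail with probability at most $e^{-JP}$, which tends to zero because $\chi<1$. ∎

**Lemma 5.** *Under the hypotheses of Lemma 4, there is a constant $\zeta>0$ such that w.h.p. $Z_j\ge\ell_je^{\zeta U}$ at some round with $t_j\le(1-\delta)U$.*

*Proof.* We work on the event that (8), (15) and the conclusion of Lemma 4 hold, and before log-time $(1-\delta)U$. By (8), an outcome with $C_i(j)\ge c\ge M$ has count at least $2c$ once $\Gamma_i(j,k)\ge2c$. While $C_*<2c$, (15) gives
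$$\Gamma_i(j,k)\ge\frac{c^a(t_k-t_j)}{\mu_{\rm N}+a(2c)^{a-1}}.$$
So $C_*$ passes from $c$ to $2c$ within log-time $2\mu_{\rm N}c^{1-a}+a2^a+1$. Starting from $M$, the first $r$ doublings take at most $o(U)+r(a2^a+1)$. Hence, for some constant $\zeta'>0$, we have $C_*\ge e^{\zeta'U}$ by log-time $(1-3\delta/2)U$.

Put $\zeta=(a-1)\zeta'/2$, and suppose that $Z_k<\ell_ke^{\zeta U}$ up to log-time $(1-\delta)U$. By (5), each further doubling then takes log-time at most
$$2(1+\mu)e^{\zeta U}c^{1-a}+g\le2(1+\mu)e^{-\zeta U}+g=o(1).$$
Thus $\lceil2U\rceil$ further doublings take log-time $o(U)$. They produce a count above $e^U$ in a dataset with fewer than $e^U$ elements, which is impossible. ∎

The human samples that arrive later cannot undo this concentration.

**Lemma 6.** *Under the hypotheses of Lemma 4, w.h.p. $\max_i\Theta_i(\infty)\ge2h_1/(1-T)$.*

*Proof.* Work on (8), and take the round $j$ from Lemma 5. For $k\ge j$ put
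$$L=e^{\zeta U/(2a)},\quad A=\{i:C_i(j)\ge L^2\},\quad R_k=\ell_k/\ell_j,\quad B_k=2(L^2+LR_k).$$
Then $|A|\le\ell_j/L^2$ and $Z_j\ge\ell_jL^{2a}$. The quantities $1/s$, $E_k/R_k$ and $\ell_kh_1/R_k$ are all at most $e^{o(U)}$, so they are negligible compared with any fixed positive power of $L$. We prove by induction on $k\ge j$ that
$$C_i(k)\le B_k\ \ (i\notin A),\qquad Z_k\ge U^2\ell_kB_k^{a-1}. \tag{16}$$

Assume (16) at all rounds $r$ with $j\le r<k$. For $i\notin A$ this gives
$$q_i(r)\le\frac{C_i(r)}{U^2\ell_r}\le\frac{B_r}{U^2\ell_r}. \tag{17}$$
Using (5) and $\log R_k\le\log L+R_k/L$, we obtain
$$\Gamma_i(j,k)\le2U^{-2}(2L^2\log R_k+LR_k)=o(B_k).$$
By (8), both $X_i(k)$ and $Y_i(k)-Y_i(j)$ are $o(B_k)$. Hence $C_i(k)\le L^2+o(B_k)\le B_k$, which is the first part of (16).

If $R_k\le L$, then $B_k\le4L^2$ and $Z_k\ge Z_j\ge\ell_kL^{2a-1}$, which gives the second part. Suppose instead that $R_k>L$. Summing the first inequality of (17) shows that $q(r)$ gives $A$ mass at least $1-U^{-2}$. Summing (8) over $A$,
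$$\sum_{i\in A}C_i(k)\ge(1-\eta)(1-U^{-2})s(\ell_k-\ell_j)-|A|E_k\ge s\ell_k/2. \tag{18}$$
By convexity,
$$Z_k\ge|A|^{1-a}(s\ell_k/2)^a\ge(s/2)^a\ell_k(L^2R_k)^{a-1}.$$
Since now $B_k\le4LR_k$, the second part of (16) follows again.

Thus (18) holds for all large $k$. It gives $\max_i\Theta_i(\infty)\ge s/(2|A|)\ge sL^2e^{-U}/2$, which exceeds $2h_1/(1-T)$. ∎

We can now prove the two theorems.

*Proof of Theorem 1.* Take $U=H$.

1) By (3), $\mu_{\rm D}\|h\|_a\asymp\tau_1(h)^{1-T}\to0$. Also $\|h\|_a=e^{-(1-T)H}$ and $\mu_{\rm N}=O(H^a)$. Hence $(1+\mu)\|h\|_a\to0$.

Split the sequence of dimensions according to which term attains $\mu^*$. If $\mu^*=\mu_{\rm D}$, Lemma 1(ii) applies directly. Otherwise $b<1$ and $\mu_{\rm D}=O(H^a)$, so (3) gives $h_1\le e^{-H+o(H)}$. Then Lemma 6 supplies the second hypothesis of Lemma 1(ii). In both cases $\max_iq_i(\infty)\to1$ in probability, and
$$\cos d_{\rm FR}(q(\infty),\tau(h))\le\sqrt{\tau_1(h)}+\sqrt{1-\max_iq_i(\infty)}\to0 .$$

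2) By Lemmas 1(i), 3 and 7, it suffices to show that $\max_iY_i(j)\le2M$ w.h.p., where $j$ is the round defined in Lemma 3. This is trivial if $j=0$, which includes the case $b>1$.

Otherwise $b<1$ and $\ell_jh_1\le2M\log U$, so $t_j=O(U)$ and (8) gives $X_i(j)\le3M\log U$. Let $j'$ be the last round with $\ell_{j'}h_1\le U^{-2a}$, or $j'=0$ if there is none. Since $1/h_1\le e^U$, Lemma 2 gives $\max_iY_i(j')<M$ w.h.p. Moreover $t_j-t_{j'}=O(\log U)$.

Let $j'\le k\le j$, and suppose that $Y_i\le2M$ before round $k$. Then $C_i\le4M\log U$ at those rounds. By (5) and $s=O(U^{-a})$,
$$\Gamma_i(j',k)\le(4M\log U)^a\cdot2s(t_j-t_{j'})=O\big((\log U)^{2a+1}\big).$$
So (8) gives $Y_i(k)\le M+o(M)\le2M$. Induction on $k$ completes the proof. ∎

*Proof of Theorem 2.* 1) Since $\|h\|_a\le h_1^{1-T}$, we have $(1+\mu)\|h\|_a\to0$. Lemmas 6 and 1(ii) then give $\max_iq_i(\infty)\to1$ in probability.

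Take $j$, $L$ and $A$ as in Lemma 6. The mass of $q(j)$ outside $A$ is at most $\ell_jL^{2(a-1)}/Z_j\le L^{-2}$. For integers $y\ge0$ we have $y^a\le1+(y^a-y)/(1-2^{1-a})$. By Lemma 9(i), the mass of $\hat q(j)$ on $A$ is therefore at most $|A|/x_j+O(1/U)=o(1)$. By the Cauchy-Schwarz inequality, $d_{\rm FR}(q(j),\hat q(j))\ge\pi/2-o(1)$ w.h.p.

2) By Lemma 2 and (6), w.h.p. $Z_k-\|X(k)\|_a^a\le asM^{a-1}\ell_k=o(Z_k)$ whenever $\ell_k\le e^U$. Since $C\ge X$,
$$\cos d_{\rm FR}(q(k),\hat q(k))\ge\big(\|X(k)\|_a^a/Z_k\big)^{1/2}=1-o(1).\qquad∎$$

## V. Conclusion

We found the minimum human-to-synthetic ratio for low-temperature iterative training in high dimension, including its leading constant. A stable healthy equilibrium is not enough to prevent collapse. The human data must also dilute chance duplicates quickly enough for the process to reach that equilibrium. While human samples rarely repeat, the required ratio grows like $(\log\ell)^{1/T}$ in the final dataset size $\ell$, whatever the human distribution.

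The results assume exact training and, as in [8], a temperature applied to the whole outcome. They do not cover nonzero training error or the boundary case $\log\ell_0\sim H$.

## Appendix: Auxiliary Lemmas

We use two standard facts about a recursion
$$\Theta(k+1)-\Theta(k)=\gamma_k\big(G(\Theta(k))+\xi_{k+1}\big).$$
Here $k\gamma_k$ is bounded above and away from zero for $k\ge1$, the $\xi_k$ are bounded martingale differences, and the process eventually stays in a compact set on which $G$ is smooth.

* **(A)** If $G$ has a strict Lyapunov function whose values at the equilibria form a set with empty interior, then the limit set is almost surely a connected set of equilibria [15, Propositions 4.1, 4.2, 6.4 and Theorem 5.7].
* **(B)** Suppose that the conditional expectation of $\langle\xi_{k+1},v\rangle^+$ is bounded away from zero over all unit tangent vectors $v$. Then convergence to a given equilibrium whose linearization has a positive eigenvalue has probability zero [16, Theorem 1].

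The convergence argument in the next lemma follows [9, Theorem 2.1].

**Lemma 7.** *For each $n$, $\Theta(k)$ converges almost surely to an admissible equilibrium. There is at most one regular equilibrium.*

*Proof.* An equilibrium satisfies $\theta_i-\lambda\theta_i^a=(1-s)h_i$ for all $i$, where $\lambda=s/\|\theta\|_a^a$. There is a value $\lambda_c$ above which the equation for $i=1$ has no positive root. At $\lambda_c$ each equation has at most two. For $0<\lambda<\lambda_c$ each has exactly two, and they are analytic in $\lambda$. The smaller root is strictly increasing in $\lambda$, and the larger tends to infinity as $\lambda\to0$.

For every choice of roots, $\sum_i\theta_i$ is therefore a nonconstant analytic function of $\lambda$. Hence the equilibria are countable. The condition $\sigma_i=\lambda\theta_i^{a-1}\le T$ selects the smaller root, so monotonicity shows that at most one equilibrium is regular.

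The process has the form above with $\gamma_k=1-\ell_k/\ell_{k+1}$. By the strong law, $\liminf_k\Theta_i(k)\ge(1-s)h_i>0$. The function
$$F(\theta)=(1-s)\sum_ih_i\log\theta_i+s\log\|\theta\|_a$$
satisfies $\langle\nabla F,G\rangle=\sum_iG_i^2/\theta_i$, so $-F$ is a strict Lyapunov function. By (A) and countability, $\Theta(k)$ converges to an equilibrium $\theta$.

Batches are bounded, and each contains an independent sample from the fully supported $h$. The bounded centered variables $\langle\xi_{k+1},v\rangle$ thus have conditional variance bounded away from zero, and (B) applies. By countability, $DG(\theta)$ almost surely has no positive eigenvalue on the tangent space.

With $q=\tau(\theta)$,
$$DG(\theta)=as\,(\operatorname{diag}q-qq^\top)\operatorname{diag}(1/\theta)-I .$$
This matrix is self-adjoint for the Fisher-Rao inner product $\sum_iy_iz_i/\theta_i$. The orthogonal complement of the tangent space is spanned by $\theta$, which has eigenvalue $-1$. Evaluating the quadratic form at $(\theta_iv_i)_i$ gives
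$$as\operatorname{Var}_q(v)\le\sum_i\theta_iv_i^2\qquad\text{for all }v\in\mathbb R^n.$$
Taking $v=e_i$ yields $\sigma_i(1-q_i)\le T$. Taking $v=e_i/q_i-e_j/q_j$ yields
$$\frac a{q_i}+\frac a{q_j}\le\frac1{\sigma_iq_i}+\frac1{\sigma_jq_j},$$
so $\sigma_i$ and $\sigma_j$ cannot both exceed $T$. ∎

**Lemma 8.** *The inequalities (8) hold simultaneously with probability $1-O(e^{-U})$.*

*Proof.* A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb Ee^{\pm\eta(B-p)}\le e^{\eta^2p}$.

Number the outcomes in order of first appearance, and let $i$ be the $r$-th. It cannot be generated synthetically until it has appeared, and from then on its identity is known. So for each $r$, $j$ and choice of sign,
$$\exp\big(\pm\eta\,[Y_i(k)-Y_i(j)-\Gamma_i(j,k)]-\eta^2\Gamma_i(j,k)\big),\qquad k\ge j,$$
is a nonnegative supermartingale starting at one. The probability that it ever exceeds $e^Ur^2(j+1)^2$ is at most $e^{-U}r^{-2}(j+1)^{-2}$. These bounds sum to $O(e^{-U})$. If the outcome is present at round $k$, then $r\le\ell_k$ and $j+1\le\ell_k$, which gives the second line of (8). For absent outcomes that line is trivial.

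For the first line, fix $k$. At most $e\ell_k$ outcomes have $x_kh_i\ge1/e$. By the same exponential bound, each violates (8) with probability at most $2e^{-U}\ell_k^{-4}$. Any other outcome can violate it only if $X_i(k)>E_k$, which has probability at most $(x_kh_i)^{E_k}\le x_kh_ie^{1-E_k}$. Summing over $i$ gives $O(e^{-U}\ell_k^{-3})$, and summing over $k$ finishes the proof. ∎

**Lemma 9.** *Fix $\delta>0$.*

*(i) If $h_1\le e^{-U+o(U)}$, then w.h.p. $\|X(k)\|_a^a\le(1+2/U)x_k$ whenever $t_k\le(1-\delta)U$.*

*(ii) If $\tau_1(h)/h_1=o(\ell_0)$ and $S$ is deterministic, then w.h.p. (12) holds for all $k$.*

*Proof.* (i) Let $W(x)$ be the value of $\sum_i(X_i^a-X_i)$ after $x$ human samples. It is nondecreasing in $x$. If $xh_1\le1$, then
$$\mathbb EW(x)\le\sum_i\sum_{r\ge2}\frac{r^a(xh_i)^r}{r!}=O(x^2h_1).$$
Apply Markov's inequality at each power of two $x\le2e^{(1-\delta)U}$. Outside an event of probability $O(Ue^{(1-\delta)U}h_1)=o(1)$, all of them satisfy $W(x)\le x/U$. Monotonicity then gives $W(x_k)\le2x_k/U$.

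(ii) By convexity,
$$\sum_{i\in S}\Big(\frac{X_i(k)}{x_k}\Big)^a\ge\sum_{i\in S}h_i^a+a\sum_{i\in S}h_i^{a-1}\Big(\frac{X_i(k)}{x_k}-h_i\Big).$$
The last sum is the average of $x_k\ge\ell_0$ independent, identically distributed centered variables. Their variance is at most $\sum_ih_i^{2a-1}\le h_1^{a-1}\|h\|_a^a$. Such averages form a reverse martingale. By Doob's inequality, the probability that one of them falls below $-\delta\|h\|_a^a/a$ is at most
$$\frac{a^2h_1^{a-1}}{\delta^2\ell_0\|h\|_a^a}=\frac{a^2\tau_1(h)}{\delta^2\ell_0h_1}\to0 .$$
Outside this event, multiplying by $x_k^a$ gives (12). ∎
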